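# Recovering the Attachment Rule of a Sublinear Preferential Attachment Tree without Knowing Its Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of a preferential attachment function assume that the preference of a node depends on its degree only. We ask whether a single unlabelled tree can confirm this, when the preference might be any sublinear function of a neighbourhood of unknown radius. We construct an estimator that almost surely finds the radius and converges to the rule, under an explicit genericity condition. The condition holds for almost every rule of each radius, and for the preferential attachment function $(k+\alpha)^\beta$ for all but countably many $\beta$. Among rules of radius at most three, no genericity is needed.

## 1. Introduction

Since the work of Barabási and Albert [2], *preferential attachment* (PA) has been a standard explanation for the uneven degrees in growing networks. It is a hypothesis about mechanism: a node attracts newcomers through its degree and through nothing else. The data, however, often consist of one snapshot, and mechanisms that look beyond the degree can produce similar degree statistics [3, 4].

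The following model contains both kinds of mechanism. Let $T_2$ be a single edge $v_1v_2$. Given the tree $T_n$, a new node attaches to $v\in T_n$ with probability

$$\frac{f(v,T_n)}{F(T_n)},\qquad F(T)=\sum_{w\in T}f(w,T).$$

We call $f$ a *rule of radius $R$* if the preference $f(v,T)$ depends only on the isomorphism class of the *ball* of $v$. This is the subtree of nodes within distance $R$ of $v$, rooted at $v$. The rule is *sublinear* if, for some integer $K$,

$$K^{-1}\le f(v,T)\le K\deg(v).\tag{1}$$

Rules of radius one are PA functions. Rules of radius two may use the degrees of the neighbours, or the number of adjacent leaves studied in [8]. For an example of radius $R$, choose a uniform node and, with a fixed probability less than one, move on by $R-1$ steps of a random walk.

Estimation is well developed for radius one. Gao, van der Vaart, Castro and van der Hofstad [6] divide the number of nodes of degree above $k$ by the number of degree $k$, and prove that this converges almost surely to a multiple of $f(k)$. Gao and van der Vaart [5] treat parametric PA functions, and Pham, Sheridan and Shimodaira [11] propose a bias correction. Cantwell, St-Onge and Young [3] use Monte Carlo likelihoods to choose between PA and a specified redirection model. We know of no published consistency theorem for a rule of unspecified form.

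This paper asks whether the snapshot of a PA tree reveals that *only the degree mattered*. Our main result is that it does for generic sublinear PA functions, against sublinear rules of every finite radius at once. The same estimator recovers a generic rule of any radius, together with that radius. The reason lies in the total preference $F(T_n)$. For a non-affine PA function it is random, which is the main technical difficulty in [6]. Here its fluctuations are what identifies the rule.

Two ingredients of [6] are no longer available. The first is the branching process of Rudas, Tóth and Valkó [12]. Neighbouring nodes now interact, and we have no law of large numbers for the tree. We work instead with fringe subtrees, in the sense of Aldous [1], that hang from long paths. Such a path shields the subtree from the rest of the tree, and varying its length lets us eliminate the unknown ages.

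The second ingredient is that a node can reach degree $k+1$ only from degree $k$. A neighbourhood has many possible predecessors, and we must separate their contributions. For this we attach an irreducible polynomial in two variables to every rooted tree. The strategy of distinguishing rooted trees by irreducibility and unique factorization is taken from [7, 9], where it is applied to other invariants.

Section 2 constructs the estimator and states the results. Section 3 develops the probabilistic tools, and Section 4 proves the main theorem. Section 5 deals with rules that are not generic and lists open problems.

## 2. Construction of the Estimator and Main Results

Balls of height less than $R$ occur only while the tree has diameter less than $2R$, which lasts finitely many steps (Lemma 3.3). We therefore identify a rule with its restriction to the set $\mathcal B_R$ of balls of height exactly $R$. A rule of radius $R$ is also a rule of every larger radius.

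We fix the scale by giving preference $1$ to the end node of a long path, and write $a=a_f$ for the preference of a node in the middle of a long path. The set $\mathcal F_{R,K}$ of normalized rules of radius $R$ satisfying (1) is compact under pointwise convergence.

Let $S$ be a finite rooted tree. Its *leaves* are its childless nodes, and $\bullet$ denotes the tree with one node. Let $S^{(m)}$ be $S$ with a path of $m$ new nodes above its root, rooted at the top. Let $\bar S$ be $S$ with an infinite path $o_1,o_2,\dots$ above its root. For a leaf $\ell$ of $S\ne\bullet$, let $f_\ell(S)$ be the preference of the parent of $\ell$ in $\overline{S-\ell}$. Put

$$\Phi(S)=\sum_{v\in S\cup\{o_1,\dots,o_{R-1}\}}f(v,\bar S),\qquad G(S)=\Phi(S)-\Phi(\bullet).$$

The omitted nodes all have preference $a$. Thus $G(S)$ is the gain in total preference when $\bar\bullet$ grows into $\bar S$, and it does not depend on the radius used. Define functions $r_S=r_S^f$ on $[0,\infty)$ by $r_\bullet=1$ and, for $S\neq\bullet$,

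$$r_S'=-G(S)\,r_S+\sum_{\ell}f_\ell(S)\,r_{S-\ell},\qquad r_S(0)=0,\tag{2}$$

where the sum runs over the leaves of $S$.

The idea of the estimator is as follows. Consider a node of age $u$ whose $2R-1$ nearest ancestors have one child each. The odds that it is the root of a copy of $S$, against its being childless, turn out to be $r_S(u)/|\mathrm{Aut}\,S|$, whatever happens elsewhere. The ages are not observed, so we treat their distribution as a nuisance parameter, in the manner of Kiefer and Wolfowitz [10].

A *pendant subtree* is one of the two components left by deleting an edge, rooted at its end of that edge. Let $N_S(n)$ be the number of pendant subtrees of $T_n$ isomorphic to $S$. For a rule $g$ of radius $R$, set

$$D_n(g,R)=\inf_\mu\sum_S8^{-|S|}\left|\frac{N_{S^{(2R-1)}}(n)}{n}-\int\frac{r^g_S}{|\mathrm{Aut}\,S|}\,d\mu\right|.\tag{3}$$

The infimum is over finite measures on $[0,\infty)$. The sum is over isomorphism classes, of which at most $4^k$ have size $k$.

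Call $(R,K)$ *feasible* if some $g\in\mathcal F_{R,K}$ has $D_n(g,R)\le1/\log n$. Feasible pairs exist, since $D_n=0$ when $2R>n$. Let $(\hat R_n,\hat K_n)$ be a feasible pair with the smallest sum, and let $\hat f_n$ be a corresponding $g$. These depend only on the unlabelled, unrooted tree $T_n$.

**Definition.** A normalized rule $f$ is *generic* if both of the following hold.

- **(G1)** If $G(S)=G(S')$, then $S$ and $S'$ have equally many leaves.
- **(G2)** Every polynomial with rational coefficients in finitely many of the values $f(B)$ that vanishes at $f$ also vanishes at the constant rule $1$.

**Theorem 2.1.** *Let the true rule $f$ be sublinear and generic, with smallest radius $R$. Then almost surely $\hat R_n=R$ for all large $n$, and*

$$\hat f_n(B)\to f(B)\quad\text{for every }B\in\mathcal B_R.$$

We prove the theorem in Section 4. The following examples show its scope.

**Example 1.** Fix $\alpha>-1$ and let $f(k)=\bigl((k+\alpha)/(1+\alpha)\bigr)^\beta$. If $S$ and $S'$ have different numbers of leaves, then $G(S)-G(S')$ is a nontrivial linear combination of distinct exponentials in $\beta$. A polynomial that is nonzero at the constant rule gives an entire function of $\beta$ that is nonzero at $\beta=0$. There are countably many functions of these two kinds, and each has countably many zeros.

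Hence, *for all but countably many $\beta\in(0,1)$, the estimator eventually reports that only the degree matters, and it converges to the PA function.*

**Example 2.** Fix $R$, and suppose that the values $f(B)$ other than the normalized one are algebraically independent over $\mathbb Q$. This holds almost surely if they are drawn independently from continuous distributions. Then (G2) is immediate. Also, $G(S)=G(S')$ forces $\Phi(S)$ and $\Phi(S')$ to contain the same balls with the same multiplicities, which gives (G1).

Genericity can be dropped if the radius is known to be small.

**Theorem 2.2.** *Restrict the estimator to pairs with $R\le3$, defining it arbitrarily if none is feasible. Then the conclusions of Theorem 2.1 hold for every sublinear rule of radius at most three.*

A finite computation shows that Theorem 2.1 needs some hypothesis, and that Theorem 2.2 does not extend to radius four.

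**Proposition 2.3.** *Let $f$ be a sublinear PA function with $f(1)+f(3)=2f(2)$. There is a normalized sublinear rule $g\ne f$ of radius four such that the laws of the unlabelled tree $T_n$ under $f$ and $g$ are mutually contiguous. In particular, no estimator is consistent at both.*

Thus the exponents $\beta=0$ and $\beta=1$ in Example 1 are true exceptions.

## 3. Borrowing Strength from Long Paths

### 3.1. The growth of a shielded subtree

Let $f\in\mathcal F_{R,K}$. Consider the Markov chain on rooted trees that starts at $\bullet$, gives each $v\in S$ a new child at rate $f(v,\bar S)$, and is killed at rate $\sum_{j<R}f(o_j,\bar S)$. Let $P_u(S)$ be the probability that at time $u$ it is alive and isomorphic to $S$. We change the time scale by

$$q_S(z)=r_S(u),\qquad z=\frac{1-e^{-au}}a\in[0,1/a),$$

and write $J\psi(z)=\int_0^z\psi$.

**Lemma 3.1.**

1. *$P_u(S)/P_u(\bullet)=r_S(u)/|\mathrm{Aut}\,S|\le e^{2KRu}$. Consequently $0\le q_S(z)\le|\mathrm{Aut}\,S|\,(1-az)^{-2K^2R}$.*
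2. *$q_{S^{(1)}}=Jq_S$.*
3. *$q_S$ is analytic at $0$, with leading term $H(S)z^{|S|-1}/(|S|-1)!$, where $H(\bullet)=1$ and $H(S)=\sum_\ell f_\ell(S)H(S-\ell)>0$.*

*Proof.* Consider the pairs $(S',v)$ for which adding a child to $v$ produces $S$. Up to isomorphism they correspond to the pairs $(S,\ell)$, and corresponding pairs have equally many automorphisms. By the forward equation and the orbit–stabilizer formula, $|\mathrm{Aut}\,S|P_u(S)$ satisfies (2) with $\Phi$ in place of $G$. Since $P_u(\bullet)=e^{-\Phi(\bullet)u}$, $\Phi(\bullet)\le2KR$ and $a\ge1/K$, part 1 follows.

For part 2, put $\rho_S(u)=\int_0^ue^{-as}r_S(s)\,ds$ and note that $G(S^{(1)})=G(S)+a$. The normalization gives $r_{\bullet^{(1)}}=\rho_\bullet$. For $S\ne\bullet$, multiplying (2) by $e^{-au}$ and integrating yields

$$\rho_S'=-(G(S)+a)\rho_S+\sum_\ell f_\ell(S)\rho_{S-\ell}.$$

This is equation (2) for $S^{(1)}$, so $r_{S^{(1)}}=\rho_S$ by induction. Now use $dz=e^{-au}du$.

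Part 3 follows from (2) by induction, because $z=u+O(u^2)$. ∎

The operator $J$ in part 2 is the same for all rules. This is what will allow us to compare them.

### 3.2. The tree in continuous time

Let every node $v$ of the current tree $T$ give birth at rate $f(v,T)$. At the time $\tau_n$ when size $n$ is reached, the tree is $T_n$. We root it at $v_1$ and name the nodes by their Ulam–Harris labels. Since $|T|/K\le F(T)\le2K|T|$, the size is dominated by a Yule process of rate $2K$. The results of this section hold for any finite initial tree.

Let $N'_S(n)$ count the pendant copies of $S$ that avoid $v_1$. These are disjoint, so $N'_S$ changes by at most one in each step. Distinct pendant subtrees of the same size, if that size is at most $n/2$, are also disjoint. Together with $N_S(n)\le2n$, this gives $0\le N_S(n)-N'_S(n)\le4|S|$.

**Proposition 3.2.** *If the true rule $f$ belongs to $\mathcal F_{R,K}$, then $D_n(f,R)=O(n^{-\eta})$ almost surely, where $\eta=1/(20K^2R)$.*

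*Proof.* Put $L=2R-1$. Fix $k$ and $t$, and observe the tree at time $\tau_k+t$. Let $I_v$ be the indicator that $v$ was born in $(\tau_k,\tau_k+t]$ and that its $L$ nearest ancestors exist, differ from $v_1$, and have one child each. Let $u_v$ be the age of $v$, and let $S_v$ be the tree formed by $v$ and its descendants. Define

$$\Delta_v(S)=I_v\left(\mathbb 1\{S_v\cong S\}-\mathbb 1\{S_v=\bullet\}\frac{r_S(u_v)}{|\mathrm{Aut}\,S|}\right).$$

Given the past at $\tau_k$, the new labels and their birth times have a density. It is the product of the preferences of the parents at the successive births, multiplied by $\exp(-\int F)$.

Suppose that $I_v=1$. From the birth of $v$ onwards, the nodes of $S_v$ and the $R-1$ nearest ancestors of $v$ have the same balls as in $\bar S_v$. The ball of any other node contains no strict descendant of $v$. The density therefore splits into two factors. One depends only on the *outside history*, that is, the births of all nodes other than the strict descendants of $v$. The other is the density of a surviving path of the chain of Section 3.1 over a period of length $u_v$.

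Given an outside history with $I_v=1$, the law of $S_v$ is thus proportional to $P_{u_v}$. By Lemma 3.1, $\Delta_v(S)$ has conditional mean zero and $|\Delta_v(S)|\le e^{2KRt}$.

If $w\neq v$ is neither an ancestor nor a descendant of $v$, then $\Delta_w(S)$ is a function of the outside history of $v$. Hence $\mathbb E\,\Delta_v(S)\Delta_w(S)=0$. For the remaining pairs, note that $\Delta_v(S)\ne0$ implies $|S_v|\le|S|$. The expected size of the tree is at most $ke^{2Kt}$, so

$$\mathbb E\Bigl(\sum_v\Delta_v(S)\Bigr)^2\le2|S|\,k\,e^{6KRt}.$$

Therefore $Y_{k,t}=\sum_S8^{-|S|}\bigl|\sum_v\Delta_v(S)\bigr|$ satisfies $\mathbb EY_{k,t}\le C\sqrt k\,e^{3KRt}$.

Now take $N=2^j$, $k=\lceil N^{1-\eta}\rceil$ and $h=k/(8KN)$. Let $t$ range over the multiples of $h$ in $[0,2K\eta\log N]$. Markov's inequality gives

$$\mathbb P\bigl(\max_tY_{k,t}>k\bigr)=O\bigl(N^{3\eta/2+3/10-1/2}\log N\bigr),$$

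which is summable in $j$. Almost surely, then, $\max_tY_{k,t}\le k$ for all large $j$.

It remains to pass from this grid to the times $\tau_n$. Write $\tau_{i+1}-\tau_i=E_i/F(T_i)$, where the $E_i$ are independent standard exponential variables. Almost surely $\sum_i(E_i-1)/i$ converges and $\sum_{i\le n}E_i=n+O(n^{2/3})$. For large $j$ and all $n\in[N,2N]$, it follows that

$$\tau_n-\tau_k\le K\eta\log N+O(1),\qquad \tau_n-\tau_{n-k}\ge\frac1{4KN}\sum_{i=n-k}^{n-1}E_i\ge h.$$

So some grid point has $\tau_{n-k}\le\tau_k+t\le\tau_n$. For this $t$,

$$\Bigl|N_{S^{(L)}}(n)-\sum_vI_v\mathbb 1\{S_v\cong S\}\Bigr|\le2k+4(|S|+L).$$

In (3), choose the measure that puts mass $1/n$ at $u_v$ for each $v$ with $I_v=1$ and $S_v=\bullet$. This gives $D_n(f,R)=O(k/n)$. ∎

**Lemma 3.3.** *Under a sublinear rule, $\liminf_nN_{\bullet^{(j)}}(n)/n>0$ almost surely, for every $j\geq 0$.*

*Proof.* Put $A_0(n)=n$ and $A_j(n)=N'_{\bullet^{(j-1)}}(n)$. A pendant path of $j$ nodes is created when one of $j-1$ nodes is extended at its end. It is destroyed only when one of its nodes is chosen. By (1),

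$$\mathbb E\bigl[A_j(n+1)-A_j(n)\mid T_n\bigr]\ge\frac{cA_{j-1}(n)-CA_j(n)}n,$$

with $c=1/(2K^2)$ and $C=2K^2j$.

Suppose that $\gamma=\liminf A_{j-1}(n)/n>0$, while $A_j(n)=o(n)$ along a subsequence. Along it, $A_j(i)\le\varepsilon n+o(n)$ for $(1-\varepsilon)n\le i\le n$. Sum the drift over these $i$ and apply the strong law for martingales with bounded increments. The result is

$$A_j(n)\ge\varepsilon n\Bigl(c\gamma-\frac{C\varepsilon}{1-\varepsilon}\Bigr)-o(n),$$

a contradiction for small $\varepsilon$. The lemma follows by induction on $j$. ∎

### 3.3. Eliminating the ages

Call two normalized rules *equivalent* if, for every $S$, their functions $q_S$ agree near $0$.

**Proposition 3.4.** *Let the true rule $f$ be sublinear. Almost surely the following holds for all $R$ and $K$. If $g_n\in\mathcal F_{R,K}$ satisfy $g_n\to g$ and $D_n(g_n,R)\to0$ along a subsequence, then $g$ is equivalent to $f$.*

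*Proof.* Work on the event where Proposition 3.2 and Lemma 3.3 hold. Pass to a further subsequence along which $|\mathrm{Aut}\,S|\,N_S(n)/n$ converges, for every $S$, to a limit $\xi(S)$.

Put $L=2R-1$. In the time scale $z$, there are measures $\mu_n$ on $[0,1/a_{g_n})\subset[0,K]$ with $\int q_S^{g_n}d\mu_n\to\xi(S^{(L)})$ for all $S$. The case $S=\bullet$ bounds their masses. We may therefore assume that they converge weakly to a measure $\mu$ on $[0,1/a_g]$. By Lemma 3.1,

$$q^{g_n}_{S^{(m)}}(w)=\int_0^w\frac{(w-z)^{m-1}}{(m-1)!}\,q_S^{g_n}(z)\,dz.$$

For fixed $m\ge m_0=2K^2R+1$, the integrand is bounded uniformly in $n$, $w$ and $z$. Moreover $q_S^{g_n}(z)\to q_S^g(z)$ for $z<1/a_g$, by the continuous dependence of (2) on its coefficients. So the display converges boundedly to $J^mq_S^g(w)$ along any sequence $w_n\to w$. We conclude that

$$\xi(S^{(L+m)})=\int J^mq_S^g\,d\mu\qquad\text{for all }S\text{ and all }m\ge m_0.\tag{4}$$

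By Proposition 3.2, the same argument gives a representation (4) for $f$, with its own $L$, $m_0$ and $\mu$. By Fubini's theorem, (4) remains true if $L$ is replaced by $L+1$ and $\mu$ by $\mu((z,\infty))\,dz$. We may thus take the same $L$ and $m_0$ in both representations.

Since $J^mq_\bullet(w)=w^m/m!$ for every rule, the two measures have the same moments of all orders $m\ge m_0$. They have compact support, so they agree on $(0,\infty)$. By Lemma 3.3 these moments are positive. Let $b>0$ be the largest point of the support.

Fix $S$ and put $\psi=q_S^f-q_S^g$. Subtracting the two representations gives

$$\int_0^bs^{m-1}\Psi(s)\,ds=0\quad(m\ge m_0),\qquad\Psi(s)=\int_{(s,b]}\psi(w-s)\,\mu(dw).$$

Here $s^{m_0-1}\Psi(s)$ is integrable, because both integrals (4) are finite and have nonnegative integrands. By the Weierstrass theorem, $\Psi=0$ almost everywhere.

If the analytic function $\psi$ did not vanish near $0$, it would have a strict constant sign on some interval $(0,\varepsilon)$. Then $\Psi$ would have that sign on $(b-\varepsilon,b)$, a contradiction. ∎

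The last step is an elementary case of Titchmarsh's convolution theorem.

## 4. Consistency of the Estimator

We first turn equivalence into linear equations. Given $B\in\mathcal B_R$, choose one node at depth $R$ as a new root. To every other node at depth $R$, attach a path of $10R$ nodes, called a *leg*. Denote the resulting rooted tree by $S_B$. The centre of $B$ has ball $B$ in $\bar S_B$.

**Lemma 4.1.** *Let $f$ and $g$ be equivalent rules of radius $R$, and put $\delta=f-g$. Then $\delta(B)=0$ if $B$ has no leaf at any of the depths $2,\dots,R-1$. Furthermore, for every $S\ne\bullet$,*

$$\sum_\ell\delta_\ell(S)H(S-\ell)=0,\tag{5}$$

$$\sum_\ell\delta_\ell(S)\,r^f_{S-\ell}=\bigl(G_f(S)-G_g(S)\bigr)r^f_S.\tag{6}$$

*Proof.* By Lemma 3.1 the two rules have the same $H$, which gives (5).

Apply (5) to $S_B$ with one leaf added at the centre of $B$. The end of a leg contributes zero, by the normalization. Under the assumption on $B$, all other leaves are adjacent to the centre, and each contributes a positive multiple of $\delta(B)$. Hence $\delta(B)=0$.

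In particular $a_f=a_g$. The two time changes therefore coincide, and $r_S^f=r_S^g$ by analyticity. Subtracting the equations (2) gives (6). ∎

**Proposition 4.2.** *Let $f$ be generic and $S\ne\bullet$. Suppose that $c_0r_S+\sum_\ell c_\ell r_{S-\ell}=0$, where $\ell\mapsto c_\ell$ is invariant under $\mathrm{Aut}\,S$. Then all the coefficients vanish.*

We prove this proposition after deducing the main theorem from it.

*Proof of Theorem 2.1.* Let $K$ be minimal with $f\in\mathcal F_{R,K}$. Apply Proposition 3.2, starting the process at the finite time from which all balls have full height. It shows that $(R,K)$ is eventually feasible, so that eventually $\hat R_n+\hat K_n\le R+K$.

By compactness, every subsequence has a further subsequence along which $(\hat R_n,\hat K_n)$ equals a constant $(R',K')$ and $\hat f_n$ converges to some $g\in\mathcal F_{R',K'}$. By Proposition 3.4, $g$ is equivalent to $f$.

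Regard both rules as having radius $\max(R,R')$. The coefficients in (6) are invariant under $\mathrm{Aut}\,S$, so they vanish by Proposition 4.2. Taking $S$ to be $S_B$ with a leaf added at the centre, we obtain $g(B)=f(B)$ for every $B$. Minimality now gives $R'\ge R$ and $K'\ge K$, and hence $(R',K')=(R,K)$. Since the subsequence was arbitrary, the theorem follows. ∎

For the constant rule, the functions $r_{S-\ell}$ are all proportional, so Proposition 4.2 fails there. We nevertheless carry out the main computation at this rule, after introducing a second variable that records the number of leaves.

For a rooted forest $A$, let $\omega(A)$ be the probability that a uniformly random ordering of its nodes puts every parent before its children. Let $M(A)=x^iy^j$, where $j$ is the number of leaves and $i$ is the number of other nodes. Both equal $1$ for the empty forest. Define

$$Q_A(x,y)=\sum_{A'}(-1)^{|A'|}\,\omega(A')\,\omega(A\setminus A')\,M(A').$$

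The sum is over the subsets $A'\subseteq A$ that are closed under taking parents, including the empty set. Since $\omega$ and $M$ are multiplicative over components, so is $Q$.

For a tree $S$, let $S^-$ be the forest left by deleting the root. For nonempty $S'$ in the sum, we have $|S'|\,\omega(S')=\omega(S'^-)$. Also $M(S')=xM(S'^-)$, unless $S'=\bullet$, in which case $M(S')=y$. Therefore

$$V_S:=-(x\partial_x+y\partial_y)Q_S=x\,Q_{S^-}+(y-x)\,Q_{S^-}(0,0).\tag{7}$$

The linear map $P\mapsto xP+(y-x)P(0,0)$ is injective, as one sees by first setting $x=0$. So a linear relation among the polynomials $Q_S$ of trees, or among the $V_S$, implies the same relation among the $Q_{S^-}$.

**Lemma 4.3.**

1. *For every tree $S$, the polynomial $Q_S$ is irreducible in $\mathbb R[x,y]$ and has degree $|S|$.*
2. *If the polynomials of two trees are proportional, then the trees are isomorphic.*
3. *If $A$ is a forest and $\sum_\ell c_\ell Q_{A-\ell}=0$, where $\ell\mapsto c_\ell$ is invariant under $\mathrm{Aut}\,A$, then all $c_\ell$ vanish.*

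*Proof.* Let $n=|S|$. Cutting an admissible ordering of $S$ after $k$ nodes shows that $\sum_{|S'|=k}\omega(S')\omega(S\setminus S')=\binom nk\omega(S)$. Hence $Q_S$ has degree $n$, and

$$Q_S(x,x)=\omega(S)(1-x)^n.\tag{8}$$

Every nonempty $S'$ has a leaf, so $Q_S(x,0)$ is a nonzero constant. Only $\emptyset$ and $\bullet$ contribute to $Q_S(0,y)$, which therefore has degree one.

Suppose that $Q_S=P_1P_2$. Both $P_1(x,0)$ and $P_2(x,0)$ are nonzero constants, and one of the factors, say $P_2$, is also constant on the line $x=0$. Thus $P_2$ has no terms of degree one. On the other hand, (8) and $\deg P_1+\deg P_2=n$ force

$$P_2(x,x)=P_2(0,0)\,(1-x)^{\deg P_2}.$$

Comparing the coefficients of $x$ gives $\deg P_2=0$. This proves part 1.

If $Q_S$ and $Q_{S'}$ are proportional, then so are $Q_{S^-}$ and $Q_{S'^-}$. By unique factorization and induction on the size, $S^-$ and $S'^-$ have the same components. This proves part 2.

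We prove part 3 by induction on $|A|$. Let $A_1,\dots,A_d$ represent the isomorphism classes of the components of $A$, with multiplicities $n_1,\dots,n_d$. Put $W_i=\sum_{\ell\in A_i}c_\ell Q_{A_i-\ell}$. Dividing the relation by $Q_A$ and using the invariance gives

$$\sum_{i=1}^d n_i\,\frac{W_i}{Q_{A_i}}=0.$$

By parts 1 and 2 the denominators are pairwise coprime, so $Q_{A_i}$ divides $W_i$. Since $W_i$ has smaller degree, $W_i=0$. If $A_i$ is a single node $\ell$, this says that $c_\ell=0$. Otherwise it implies $\sum_{\ell\in A_i}c_\ell Q_{A_i^--\ell}=0$, and the induction hypothesis applies to $A_i^-$. ∎

*Proof of Proposition 4.2.* At the constant rule, $G(S')=|S'|-1$. By (G2), trees of different sizes therefore have different values of $G$ at $f$. Solving (2) with $n=|S|$ gives

$$r_S(u)=\sum_{\bullet=S_1\subset\dots\subset S_n=S}\ \Bigl(\prod_{j=2}^nf_{\ell_j}(S_j)\Bigr)\sum_{k=1}^n\frac{e^{-G(S_k)u}}{\prod_{j\ne k}\bigl(G(S_j)-G(S_k)\bigr)},\tag{9}$$

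where the outer sum is over the chains in which $S_j$ arises from $S_{j-1}$ by adding a leaf $\ell_j$.

By (G1), the value $G(S')$ determines the number of leaves as well as the size, and hence it determines $M(S')$. Distinct exponentials are linearly independent, so the substitution $e^{-G(S')u}\mapsto M(S')$ is a well-defined linear map. Let $V_S^f$ be the image of $r_S$. It suffices to show that $V_S^f$ and the $V^f_{S-\ell}$, with one $\ell$ from each orbit of $\mathrm{Aut}\,S$, are linearly independent.

By (9), the coefficients of these polynomials are rational functions over $\mathbb Q$ of finitely many values of the rule. Their denominators vanish neither at $f$ nor at the constant rule. At the constant rule, the denominator in (9) equals $(-1)^{k-1}(k-1)!\,(n-k)!$. The number of chains with $S_k=S'$ is $k!\,\omega(S')\,(n-k)!\,\omega(S\setminus S')$. So evaluating the coefficients of $V_S^f$ at the constant rule gives the polynomial $V_S$ of (7).

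Now $V_S$ has degree $n$, while the $V_{S-\ell}$ have degree $n-1$. The latter are linearly independent by (7) and part 3 of Lemma 4.3, applied to $S^-$. Thus some maximal minor of the coefficient matrix is nonzero at the constant rule. By (G2), its numerator is also nonzero at $f$. ∎

## 5. Rules That Are Not Generic

### 5.1. Radius three

*Proof of Theorem 2.2.* By the proof of Theorem 2.1, it suffices to show that equivalent rules $f$ and $g$ of radius three are equal. Put $\delta=f-g$, and write $\delta(v,S)$ for $\delta(v,\bar S)$.

Say that a node *sees* the leaves at distance one or two from it. By Lemma 4.1, $\delta$ vanishes at every node without a leaf at distance exactly two. Suppose that $\delta\ne0$. Choose a ball $B$ with $\delta(B)\ne0$ whose centre sees the least possible number $m\ge1$ of leaves.

*Step 1: a conservation law.* Let $\Sigma(S)=\sum_{v\in\bar S}\delta(v,S)$. By (6), $\Sigma(S)=\Sigma(\bullet)$ whenever all the $\delta_\ell(S)$ vanish.

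Call a leaf *remote* if the nodes at distances $1,\dots,4$ from it have degree two. A remote leaf has $\delta_\ell(S)=0$. Of the two nodes that see it, the nearer has $\delta=0$ and the farther has $\delta=\Sigma(\bullet)$. Taking for $S$ a root with two long legs gives $2\Sigma(\bullet)=\Sigma(\bullet)$. Hence $\Sigma(\bullet)=0$, and $\delta$ vanishes at every node that sees a remote leaf.

Suppose that all leaves of $S$ outside a set $\Lambda$ of $m$ leaves are remote. After the deletion of $\ell\in\Lambda$, its parent sees at most $m-1$ leaves, so $\delta_\ell(S)=0$. Therefore $\Sigma(S)=0$, which by the minimality of $m$ reads

$$\sum_{v\text{ sees all of }\Lambda}\delta(v,S)=0.\tag{10}$$

*Step 2: moving leaves across an edge.* Let $v_0$ be the centre of $B$ in $S_B$. The leaves at distance two from $v_0$ all hang from a single neighbour $w_0$. Indeed, otherwise $v_0$ would not be a leaf and would be the only node in the sum (10), giving $\delta(B)=0$.

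Delete the $m$ leaves seen by $v_0$, and call the result $U$. Every leaf of $U$ is the end of a leg, except possibly the lower of $v_0$ and $w_0$.

Let $vw$ be an edge of $U$ such that all leaves other than $v$ and $w$ are remote and at distance at least five from both. Let $U_{i,j}$ be $U$ with $i$ leaves added at $v$ and $j$ at $w$. For $0\le i<m$, equation (5) for $U_{i+1,m-i}$ shows that

$$\delta(v,U_{i,m-i})=0\iff\delta(w,U_{i+1,m-i-1})=0.$$

For $0<i<m$, equation (10) gives $\delta(w,U_{i,m-i})=-\delta(v,U_{i,m-i})$. These relations form a chain from $\delta(v,U_{0,m})$ to $\delta(w,U_{m,0})$, whose members are either all zero or all nonzero. In the second case call the edge $vw$ *active*. The edge $v_0w_0$ is active, because its chain contains $\delta(B)$.

*Step 3: descent.* Let $v$ be the lower end of an active edge, and let $U^v$ be $U$ with $m$ leaves added at $v$. Equation (10) becomes

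$$\sum_{w\text{ adjacent to }v\text{ in }U}\delta(w,U^v)=0.\tag{11}$$

The term of the parent is nonzero, so $v$ has a child joined to it by an active edge.

Starting from $v_0w_0$, we can therefore descend along active edges until $v$ is the fifth node of a leg. There the two neighbours of $v$ have isomorphic balls in $U^v$. The two terms of (11) are then equal and nonzero, which is impossible. ∎

### 5.2. Radius four

*Proof of Proposition 2.3.* Here $f(1)=1$ and $f(2)=a$. Let $p_1p_2p_3$ be a path rooted at $p_1$. Form $C_i$ by adding a leaf at $p_i$, and form $C_{ij}$ by adding leaves at both $p_i$ and $p_j$. Define a function $h$ on the nodes of each $C_i$ by the following table, with value zero at nodes not listed.

| Tree | Nonzero values of $h$ | $H$ |
|---|---|---|
| $C_1$ | $2$ at $p_2$, and $-2$ at $p_3$ | $3a$ |
| $C_2$ | $-6$ at $p_1$, and $3$ at each of the two leaves | $2a$ |
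| $C_3$ | $6a$ at $p_1$, and $-6a$ at $p_2$ | $1$ |

Obtain $g$ from $f$ by adding $\varepsilon h$ on every pendant copy of $C_1$, $C_2$ or $C_3$. For small $\varepsilon>0$ this is a normalized sublinear rule of radius four. Since $h$ sums to zero on each copy, the total preference $F$ is unchanged.

Let $g^*$ be the process in which only copies avoiding $v_1$ and $v_2$ are perturbed. We claim that the unlabelled tree $T_n$ has the same law under $g^*$ as under $f$.

For a tree $T$ with $v_1$ and $v_2$ marked, let $W(T)$ be the sum, over all orders of growing $T$, of the product of the attachment probabilities under $f$. The isomorphism class of $T$ has probability $W(T)/|\mathrm{Aut}\,T|$, and

$$W(T)=\sum_\ell\frac{W(T-\ell)}{F(T-\ell)}\,f(\text{parent of }\ell,\,T-\ell),$$

where $\ell$ runs over the unmarked leaves. By induction on $|T|$, it suffices to show that the perturbation adds zero to this sum.

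A perturbed term comes from a leaf of a pendant copy of $C_{12}$, $C_{13}$ or $C_{23}$ avoiding the marked nodes. These copies are disjoint, so fix one of them, say $C$. Its degrees are at most three. Since $f(1)+f(3)=2f(2)$, the total preference of any partly grown part of $C$ depends only on the number of its nodes. Hence $W(T-\ell)/F(T-\ell)$ equals $H(C-\ell)$ times a factor that is the same for all leaves $\ell$ of $C$. Up to this factor and $\varepsilon$, the contribution of $C$ in the three cases is

$$2a(-6)+2\cdot3a\cdot2=0,\qquad 6a+3a(-2)=0,\qquad -6a+2a\cdot3=0.$$

This proves the claim.

The attachment probabilities of $g$ and $g^*$ are positive, and they coincide once $v_1$ and $v_2$ both have degree above four. This happens almost surely under either process, because each of these nodes is chosen at step $n$ with conditional probability at least $c/n$. The laws of the two entire processes are therefore mutually absolutely continuous, and the contiguity follows. ∎

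### 5.3. Discussion and open problems

One snapshot determines a generic sublinear rule among all sublinear rules of finite radius. For generic PA trees, the assumption that only the degree matters is thus asymptotically verifiable from the data used to estimate the PA function. Several questions remain.

**The exceptional exponents.** The countable set in Example 1 is not explicit. For rational $\alpha$ it contains every rational $\beta\in(0,1)$, because (G2) then fails. In particular, the function $k^{2/3}$ simulated in [6] is covered by Theorem 2.2 but not by Theorem 2.1. Is any exponent in $(0,1)$ a true exception?

**Rates and computation.** The proof uses compactness and a moment problem, and gives no rate for $\hat f_n$. Nor do we have an efficient way to compute the estimator. Can a generic rule be estimated at rate $\sqrt n$ from finitely many subtree counts per parameter?

**A law of large numbers.** We did not need the frequencies $N_S(n)/n$ to converge. Do they converge under every sublinear rule of finite radius?
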